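\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof:} }{\mbox{ }\hfill$\square$\medskip}

\begin{document}
\title{Drift-free observers of minimal order for invariant systems with homogeneous observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
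\maketitle

\begin{abstract}
An observer for a left invariant system on a connected Lie group $G$, with
output in a homogeneous space $M=H\backslash G$, cannot correct errors in the
stabiliser $H$. It can create them: small output disturbances may accumulate
along $H$ even when the velocity is measured exactly. This paper determines
how many states are needed to prevent this drift. We assume that $M$ has an
invariant Riemannian metric, that the velocity is arbitrary and known exactly,
and that the observer is smooth, has no direct feedthrough and has a locally
convergent output estimate. The least order of a drift-free observer is then
$\dim G+\dim M-\kappa$, where $\kappa$ is the largest dimension of a
subalgebra that meets the Lie algebra of $H$ only in zero. The lower bound
needs no invariance of the observer and allows it to be time-varying. The
bound is attained by a globally defined dynamic lift of a gradient observer on
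$M$. For attitude estimation from one direction, four states are necessary
and sufficient. For $SO(n)$ acting on the sphere, the number of states needed
beyond $\dim G$ is $\sqrt n+O(n^{1/4})$, and is zero exactly for $n=2$ and
$n=4$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Estimation problems on Lie groups often involve a part of the state that no
sensor sees. The heading of a vehicle that carries only gyroscopes and
accelerometers is the standard instance. Lageman, Trumpf and Mahony
\cite{LTM} identified this part for left invariant systems whose output is
generated by a right action: it is the stabiliser of the reference output.
They designed a gradient observer on the output space, lifted its innovation
horizontally to the group, and gave conditions under which the error converges
to the stabiliser. The complementary filter \cite{MHP} is an observer of this
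kind. The approach has grown into a general theory of equivariant and
synchronous observers \cite{MHT,vGM}, and convergence up to a constant
unobservable offset remains a typical conclusion; see for example \cite{BBH}.
Unobservable directions have also been studied with the aim of keeping the
covariance of a Kalman filter consistent \cite{HMR,BB}. Applied attitude
filters keep magnetic disturbances out of the tilt estimate \cite{MS}, and
some store the integrated gyroscope signal separately from its corrections
\cite{LS}. A second body of work concerns holonomy. A body that never turns
about one of its axes still acquires a rotation about that axis when the axis
traces a loop \cite{GR}. For the same reason, a redundant manipulator under
pseudoinverse control drifts during a periodic task \cite{KH}, and Shamir and
Yomdin \cite{SY} related the absence of such drift to a Lie bracket condition.
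Their work is the closest predecessor of ours. It treats a given memoryless
lift, whereas an observer may have auxiliary states and need not be a lift at
all.

We ask whether an observer can keep output disturbances from accumulating in
the stabiliser, and how many states this takes. We know of no earlier
treatment of this question. Our answer concerns smooth observers without
direct feedthrough whose output estimate converges, for a plant whose velocity
is arbitrary and known exactly and whose output space has an invariant metric.
The least order is
\[
\dim G+\dim M-\kappa,
\]
where $G$ is the group, $M$ is the output space and $\kappa$ is the largest
dimension of a subalgebra that meets the algebra of the stabiliser only in
zero. Below this order, arbitrarily small transient disturbances leave a
lasting error. If the observer is also time-invariant with bounded state, then
arbitrarily small disturbances can move the error along a whole one-parameter
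subgroup of the stabiliser. At this order, a modified lift of the observer of
\cite{LTM} keeps the change in the full error proportional to the change in
the output error, as long as the latter is small. This bound holds from every
observer state and uniformly in time. In particular, the usual choice of $G$
as the observer state space is compatible with freedom from drift exactly when
the algebra of the stabiliser has a complementary subalgebra. This fails for
attitude estimation, where one additional scalar state is needed.

Section~\ref{sec:problem} fixes the notation and defines drift-free observers.
Section~\ref{sec:structure} associates a subalgebra with any convergent
observer, and Section~\ref{sec:drift} uses it to prove the lower bounds.
Section~\ref{sec:synthesis} constructs an observer of minimal order.
Section~\ref{sec:example} treats attitude estimation in three and in $n$
dimensions, and Section~\ref{sec:conclusions} concludes.

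%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariant systems with disturbed observations}\label{sec:problem}

This section describes the plant and the class of observers, and shows by an
example what is to be prevented.

Let $G$ be a connected Lie group with identity $I$ and Lie algebra $\g$. It
acts transitively from the right on a manifold $M$ of positive dimension. We
write $y\cdot S$ for the action, $v\cdot S$ for the induced action on tangent
vectors, and $y\cdot\xi=\frac{d}{ds}\big|_{0}\,y\cdot\exp(s\xi)$ for
$\xi\in\g$. Fix $y_0\in M$ and put $\pi(X)=y_0\cdot X$. The stabiliser of
$y_0$ is $H$ and its Lie algebra is $\h$. Throughout, $M$ carries an invariant
Riemannian metric with distance $d$. An inner product on $\g$ defines a right
invariant distance $d_G$ on $G$. The plant is
\begin{equation}\label{eq:plant}
\dot X=Xu,\qquad u(t)\in\g,
\end{equation}
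with true output $\pi(X)$. For $S\in H$, the solutions through $X$ and $SX$
have the same output under every input.

The observer receives a \textbf{signal} $(u,y)$, which consists of the exact
input and a measurement $y(t)\in M$. Signals are piecewise smooth: each
compact interval splits into finitely many pieces, to whose closures the
signal extends smoothly. We call $d(y,\pi(X))$ the \textbf{disturbance}. An
\textbf{observer} is any system
\begin{equation}\label{eq:observer}
\dot z=F(t,z,u,y),\qquad \hat X=\Phi(t,z)\in G
\end{equation}
on a manifold $N$, with $F$ and $\Phi$ smooth. Its \textbf{order} is $\dim N$.
As in \cite{LTM}, we use the output estimate, the group error and the output
error
\[
\hat y=\pi(\hat X),\qquad E=\hat XX^{-1},\qquad e=\pi(E)=\hat y\cdot X^{-1}.
\]
Invariance of the metric gives $d(e,y_0)=d(\hat y,\pi(X))$.

\begin{example}\label{ex:coning}
Let $G=SO(3)$ act on $S^2$ by $y\cdot R=R^\top y$, with $y_0=\be_3$. Write
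$\omega_\times$ for the matrix of $x\mapsto\omega\times x$ and
$R_i(\theta)=\exp(\theta(\be_i)_\times)$. For the plant
$\dot R=R\Omega_\times$, the horizontal lift of \cite{LTM} is the
complementary filter with gain $k>0$,
\begin{equation}\label{eq:cf}
\dot{\hat R}=\hat R\Omega_\times+\omega_\times\hat R,
\qquad \omega=k\,(\hat Ry)\times\be_3 .
\end{equation}
It is determined by $\be_3^\top\omega=0$ and by its projection
$\dot{\hat y}=-\Omega\times\hat y+k(I-\hat y\hat y^\top)y$.

Let the plant rest at $R=I$. For $0<\theta<\pi/2$ put
\[
\hat R(t)=R_3(kt\cos\theta)R_2(-\theta)R_3(-kt),\qquad
y=\cos\theta\,\hat y+\dot{\hat y}/k .
\]
Then $\hat y=R_3(kt)R_2(\theta)\be_3$, the vector $y$ has unit length, and the
projected equation holds. The axis of $\dot{\hat R}\hat R^\top$ is orthogonal
to $\be_3$, so $\hat R$ solves \eqref{eq:cf}. The disturbance has the constant
value $\delta$ given by $\cos\delta=\cos^2\theta$. In each period $2\pi/k$ the
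estimate turns about the vertical by $2\pi(1-\cos\theta)$. The heading
therefore drifts at the rate
\[
k\bigl(1-\sqrt{\cos\delta}\,\bigr)=\tfrac14k\delta^2+O(\delta^4).
\]
For $k=1\,\mathrm{s}^{-1}$ and $\delta=5^\circ$ this is about $6.5^\circ$ per
minute, with perfect gyroscopes.
\end{example}

An open-loop copy of the plant does not drift, so we must require that the
observer use its measurement. A \textbf{configuration} is a triple $q=(t,z,X)$
of a time, an observer state and a plant state. A signal on $[t,t']$ is a
\textbf{$\delta$-signal from $q$} if the supremum of the disturbance, along
the plant solution starting at $X$, is less than $\delta$. On $[t,\infty)$ we
require this on every $[t,t']$. The set of configurations reached from $q$ by
$\delta$-signals, including $q$, is denoted $\mathcal R_\delta(q)$.

\begin{definition}\label{def:region}
A set $Q$ of configurations is an \textbf{operating region} with margin
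$\delta_0>0$ if the following hold.
\begin{enumerate}
\item[(a)] For each $\delta_0$-signal from a point of $Q$, the observer
solution exists on the whole interval and the configuration remains in $Q$.
\item[(b)] If the constant signal $(0,w)$ is applied from $q=(t,z,X)$, then
$\hat y(t+T)\to w$ as $T\to\infty$, uniformly on compact sets of pairs $(q,w)$
with $q\in Q$ and $d(w,\pi(X))<\delta_0$.
\end{enumerate}
The observer is \textbf{convergent} at $q_0=(0,z_0,X_0)$ if $q_0$ lies in an
operating region.
\end{definition}

The signal $(0,w)$ is the exact data of a plant at rest with output $w$. Thus
(b) asks only for local convergence of the output estimate in the simplest
undisturbed situation. It prescribes no rate and does not require $z$ to
converge.

If $F$ and $\Phi$ do not depend on $t$, we drop $t$ from configurations. Such
an observer is called \textbf{bounded} at $q_0=(z_0,X_0)$ if $q_0$ lies in an
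operating region $Q$ that is closed in $N\times G$ and has a compact slice
$\{z\mid(z,X_0)\in Q\}$.

\begin{definition}\label{def:driftfree}
Let $q_0=(0,z_0,X_0)$ be \textbf{exact}, that is, $\Phi(0,z_0)=X_0$.
\begin{enumerate}
\item The observer \textbf{recovers} at $q_0$ if there is $\delta>0$ such that
$E(t)\to I$ for every $\delta$-signal on $[0,\infty)$ from $q_0$ whose
disturbance vanishes after a finite time.
\item It is \textbf{confined} at $q_0$ if for every $\varepsilon>0$ there is
$\delta>0$ such that $d_G(E(t),I)\le\varepsilon$ for all $t$ and all
$\delta$-signals from $q_0$.
\end{enumerate}
It is \textbf{drift-free} at $q_0$ if it is convergent, recovers and is
confined there.
\end{definition}

The results are expressed through the integers
\begin{equation}\label{eq:nu}
\kappa=\max\{\dim\fk\mid \fk\subset\g\text{ a subalgebra},\ \fk\cap\h=0\},
\qquad \nu=\dim M-\kappa .
\end{equation}
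One has $\nu\ge0$, with equality exactly when $\h$ has a complementary
subalgebra.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Structure of convergent observers}\label{sec:structure}

An observer of order less than $\dim G+\dim M$ cannot store both the
integrated input and the filtered output. In this section we show that the
plant states it confuses include a piece of a coset of a Lie subgroup. We fix
an operating region $Q$ with margin $\delta_0$, and $\delta\in(0,\delta_0]$.

A \textbf{family} from $q\in Q$ is a collection of $\delta$-signals
$\sigma_\theta$ from $q$, indexed by an open subset of a Euclidean space, that
have a common interval and common pieces and are smooth in $(t,\theta)$ on
each piece. The final states $z(\theta)$ and $X(\theta)$ are smooth in
$\theta$. The family is \textbf{hidden} if $z(\theta)$ is constant. Let
$\fk(q)\subset\g$ be the linear span of the vectors
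\begin{equation}\label{eq:direction}
\frac{\partial X}{\partial\theta_i}(\theta)\,X(\theta)^{-1},
\end{equation}
taken over all hidden families from $q$, all $\theta$ and all $i$. Putting a
fixed signal in front of a hidden family leaves it hidden. Hence
\begin{equation}\label{eq:monotone}
\fk(q')\subset\fk(q)\qquad\text{for all }q'\in\mathcal R_\delta(q).
\end{equation}

\begin{lemma}\label{lem:dimension}
For every $q\in Q$ one has $\dim\fk(q)\ge\dim G+\dim M-\dim N$.
\end{lemma}

\begin{proof}
Let $q=(t,z,X)$, and let $B$ be a closed coordinate ball in $\g\times M$ with
centre $(0,\pi(X))$. For $\theta=(a,w)\in B$, apply the constant signal
$(a,w)$ for unit time and then the constant signal $(0,w)$ for time $T$. If
$B$ is small, these are $\delta$-signals for every $T$, and the final plant
state $X(\theta)=X\exp(a)$ is an immersion as a function of $a$.

By Definition~\ref{def:region}(b), the map
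\[
\Psi_T(\theta)=\bigl(a,\ \pi(\Phi(t+1+T,z(\theta)))\bigr)
\]
tends to the identity uniformly on $B$ as $T\to\infty$. Fix $T$ so large that
it moves each point by at most a third of the radius. By Brouwer's fixed point
theorem, the image of the interior of $B$ contains a ball. By Sard's theorem,
$\Psi_T$ has full rank at some interior point. Near this point
$\theta\mapsto(z(\theta),X(\theta))$ is an immersion.

On a smaller open set $\theta\mapsto z(\theta)$ has constant rank, which is at
most $\dim N$. A level set of this map is a submanifold of dimension at least
$\dim G+\dim M-\dim N$, and $X(\theta)$ restricts to an immersion on it. A
chart of the level set parametrises a hidden family whose vectors
\eqref{eq:direction} are linearly independent.
\end{proof}

\begin{theorem}\label{thm:subalgebra}
For every $q\in Q$ there are a configuration $(t',z',X')$ and a subalgebra
$\fk\subset\g$, with $\dim\fk\ge\dim G+\dim M-\dim N$, such that
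\[
(t',z',\exp(\xi)X')\in\mathcal R_\delta(q)
\]
for all $\xi$ in a neighbourhood of zero in $\fk$.
\end{theorem}

\begin{proof}
Choose $q_1\in\mathcal R_\delta(q)$ for which $\fk:=\fk(q_1)$ has the least
dimension. Lemma~\ref{lem:dimension} gives the bound on $\dim\fk$. By
\eqref{eq:monotone},
\begin{equation}\label{eq:stable}
\fk(q')=\fk\qquad\text{for all }q'\in\mathcal R_\delta(q_1).
\end{equation}

We claim that for each $j\le\dim\fk$ there is a hidden family from $q_1$,
indexed by a neighbourhood of $0\in\R^j$, for which $X(\theta)$ is an
immersion at $0$. For $j=0$ take any single $\delta$-signal. Suppose that
$\sigma_\theta$ is such a family with $j<\dim\fk$, and let $q'$ be the final
configuration of $\sigma_0$. By \eqref{eq:stable}, there is a hidden
one-parameter family $\tau_s$ from $q'$ whose vector \eqref{eq:direction} at
$s=0$ is independent of the $j$ vectors of $\sigma_\theta$ at $\theta=0$.

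Follow $\sigma_\theta$ by $\tau_s$. During the second part the plant state is
$X(\theta)U_s(t)$, where $U_s$ solves \eqref{eq:plant} from $I$ with the input
of $\tau_s$. The supremum of the disturbance is continuous in $(\theta,s)$ and
less than $\delta$ at $(0,0)$. Near $(0,0)$ we therefore obtain a family from
$q_1$. It is hidden, because all $\sigma_\theta$ end in the same observer
state, and so do all $\tau_s$ started from that state. At $(0,0)$ its vectors
\eqref{eq:direction} are those of $\sigma_\theta$ together with that of
$\tau_s$. This proves the claim.

For $j=\dim\fk$, the points $X(\theta)$ with $\theta$ near $0$ form an
embedded submanifold $L\subset G$ of dimension $\dim\fk$. By the definition of
$\fk(q_1)$, the tangent space $T_SL$ is contained in $\fk S$ for every
$S\in L$, and so equals $\fk S$. The right invariant vector fields
$S\mapsto\xi S$ with $\xi\in\fk$ are thus tangent to $L$, and so are their
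brackets. Hence $\fk$ is a subalgebra. The integral curves of these fields
through $X'=X(0)$ remain in $L$ for a short time, so $\exp(\xi)X'\in L$ for
small $\xi\in\fk$. Take for $t'$ and $z'$ the final time and the final
observer state of the family.
\end{proof}

\begin{remark}
Raising the rank of an end-point map by concatenation is the device of
Krener's proof of the accessibility theorem \cite{Krener}. Here it is applied
only to variations that the observer state does not register.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Drift in observers of low order}\label{sec:drift}

We now draw the consequences for the two properties in
Definition~\ref{def:driftfree}. If $\dim N<\dim G+\nu$, the subalgebra of
Theorem~\ref{thm:subalgebra} has dimension greater than $\kappa$, and so meets
$\h$. For each $q\in Q$ and each $\delta\le\delta_0$ there are then a nonzero
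$\xi\in\h$ and a configuration $(t',z',X')$ with
\begin{equation}\label{eq:confused}
(t',z',\exp(s\xi)X')\in\mathcal R_\delta(q)\qquad\text{for all small }|s|.
\end{equation}

\begin{theorem}\label{thm:recover}
Let an observer \eqref{eq:observer} of order less than $\dim G+\nu$ be
convergent at an exact configuration $q_0$. Then it does not recover at $q_0$.
\end{theorem}

\begin{proof}
Let $\delta\le\delta_0$ and apply \eqref{eq:confused} to $q_0$. There are two
$\delta$-signals that end at the same time in the same observer state, with
distinct plant states $X'$ and $SX'$, where $S\in H$. Continue both with the
constant signal $(0,\pi(X'))$. The disturbance then vanishes in both cases,
and the two estimates $\hat X(t)$ coincide for $t\ge t'$. They cannot converge
to both $X'$ and $SX'$.
\end{proof}

The error found in this proof may be small. For bounded observers such errors
can be made to add up.

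\begin{theorem}\label{thm:wander}
Let a time-invariant observer of order less than $\dim G+\nu$ be bounded at an
exact configuration $q_0$. For every $\delta\in(0,\delta_0]$ there are
$E_*\in G$ and a nonzero $\xi\in\h$ such that the whole coset $E_*\exp(\R\xi)$
lies in the closure of the set of errors produced by $\delta$-signals from
$q_0$. In particular, the observer is not confined at $q_0$.
\end{theorem}

\begin{proof}
Call a subset of $N\times G$ invariant if, under every $\delta$-signal from
one of its points, the solution exists and remains in the subset. The closure
$\overline{\mathcal R}$ of $\mathcal R_\delta(q_0)$ lies in $Q$, so solutions
exist from its points. A $\delta$-signal from one configuration, on a compact
interval, is also a $\delta$-signal from all nearby configurations. Continuous
dependence on initial conditions now shows that $\overline{\mathcal R}$ is
invariant.

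Since $G$ is connected, the plant can be steered to $X_0$ with zero
disturbance. Every nonempty closed invariant subset of $\overline{\mathcal R}$
therefore meets the compact slice of $Q$ over $X_0$. A chain of such subsets
thus has nonempty intersection, and Zorn's lemma gives a minimal one, $A$.

For $S\in H$ the set $SA=\{(z,SX)\mid(z,X)\in A\}$ is closed and invariant,
because $X$ and $SX$ produce the same outputs. Apply \eqref{eq:confused} to a
point of $A$, and let $S=\exp(s\xi)$ with $|s|$ small. Then $(z',SX')$ lies in
$A\cap SA$. By minimality $A\cap SA=A$, that is, $S^{-1}A\subset A$. Iterating
gives $(z',\exp(s\xi)X')\in A$ for all $s\in\R$. The first assertion follows
with $E_*=\Phi(z')X'^{-1}$.

If all errors lay in the closed ball $B_\varepsilon$ about $I$, the subgroup
$\exp(\R\xi)$ would lie in $B_\varepsilon^{-1}B_\varepsilon$. A Lie group has
no small subgroups, so this fails for some $\varepsilon>0$ that does not
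depend on $\delta$.
\end{proof}

\begin{remark}
Neither theorem assumes that the observer is invariant, or that it splits into
an internal model and an innovation. Theorem~\ref{thm:recover} also covers
gains that are prescribed functions of time, and time is not counted as a
state.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observer synthesis}\label{sec:synthesis}

This section constructs a drift-free observer of order $\dim G+\nu$. The
observer on the output space is that of \cite{LTM}. Only its lift is changed.

\subsection{A dynamic lift of the projected observer}

Let $f\colon M\times M\to\R$ be smooth and invariant, and let $f(\cdot,y_0)$
have a nondegenerate local minimum at $y_0$. The innovation
$\alpha=-\grad_1f$ satisfies
$\alpha(\hat y\cdot S,y\cdot S)=\alpha(\hat y,y)\cdot S$. The projected
observer is
\begin{equation}\label{eq:projected}
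\dot{\hat y}=\hat y\cdot u+\alpha(\hat y,y),
\end{equation}
and its error obeys $\dot e=\alpha(e,w)$ with $w=y\cdot X^{-1}$. We assume
that \eqref{eq:projected} has no finite escape times. Since $M$ is complete,
this holds whenever $\alpha$ is bounded. A suitable $f$ always exists: take a
smooth function of $d^2$ that equals $d^2$ near the diagonal and is constant
once $d$ exceeds a number smaller than the injectivity radius.

In normal coordinates at $y_0$ one has $\alpha(e,w)=-Ke+O(|e|^2+|w|)$, where
$K$ is positive definite and $|w|$ is the disturbance. Hence there are
$\mu>0$ and $\gamma\ge1$ such that $\frac{d}{dt}|e|\le-\mu(|e|-\gamma|w|)$
almost everywhere, as long as $|e|$ and $|w|$ are small. It follows that, for
some $\rho_1>0$,
\begin{equation}\label{eq:iss}
d(e(t),y_0)\le\gamma\delta+
\exp(-\mu(t-t_0))\bigl(d(e(t_0),y_0)-\gamma\delta\bigr)
\end{equation}
whenever $d(e(t_0),y_0)\le\rho_1$ and the disturbance on $[t_0,t]$ is at most
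$\delta\le\rho_1/\gamma$.

Choose a subalgebra $\fk$ that attains the maximum in \eqref{eq:nu}, and a
subspace $\fp$ with
\[
\g=\fk\oplus\fp\oplus\h,\qquad \dim\fp=\nu .
\]
The subgroup generated by $\fk$ need not be closed. For some $r_1>0$ the map
\begin{equation}\label{eq:chart}
(\chi,\beta,\eta)\mapsto\exp(\chi)\exp(-\beta)\exp(\eta)
\end{equation}
is a diffeomorphism from the product of the open balls of radius $r_1$ in
$\fk$, $\fp$ and $\h$ onto a neighbourhood $U$ of $I$. For $p,b\in\fp$ and
$a\in\fk$ put
\[
\Lambda_p(a,b)=\frac{d}{ds}\Big|_{0}\exp(p+sb)\exp(sa)\exp(-p)\in\g .
\]
Since $\Lambda_0(a,b)=a+b$, we can fix $r\in(0,r_1/2)$ so that
$(a,b)\mapsto y_0\cdot\Lambda_p(a,b)$ is a linear isomorphism onto $T_{y_0}M$
for all $|p|\le2r$. Let $P=\{p\in\fp\mid|p|<2r\}$. Choose a smooth function
$\lambda\colon P\to[0,\infty)$ that vanishes for $|p|\le r$ and tends to
infinity as $|p|\to2r$.

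The proposed observer has the state $(\hat X,p)\in G\times P$ and the dynamics
\begin{equation}\label{eq:lift}
\begin{split}
\dot{\hat X}&=\hat Xu+\Lambda_p(a,b)\hat X,\\
\dot p&=b-\lambda(p)\,p,
\end{split}
\end{equation}
where $(a,b)\in\fk\times\fp$ is the solution of the linear equation
\begin{equation}\label{eq:ab}
y_0\cdot\Lambda_p(a,b)=\alpha(y_0,y\cdot\hat X^{-1}).
\end{equation}
If $\nu=0$, the state $p$ is absent and the innovation is lifted along $\fk$.
In general $p$ records the corrections that cannot be made within $\fk$, so
that they can later be undone exactly. The term $\lambda(p)p$ discards part of
this record after large corrections. It has the form of the switching leakage
used in adaptive control \cite{IT}.

\begin{proposition}\label{prop:projects}
The observer \eqref{eq:lift} projects to \eqref{eq:projected}. Its solutions
exist for all forward time, for every initial state and every signal.
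\end{proposition}

\begin{proof}
By \eqref{eq:ab} and the equivariance of $\alpha$,
\[
\frac{d}{dt}\,y_0\cdot\hat X=\hat y\cdot u+(y_0\cdot\Lambda_p(a,b))\cdot\hat X
=\hat y\cdot u+\alpha(\hat y,y).
\]
The right-hand side of \eqref{eq:ab} has the same norm as $\alpha(\hat y,y)$,
so it is bounded on bounded time intervals. The same is then true of $a$, $b$
and $\Lambda_p(a,b)$. The growth of $\lambda$ keeps $p$ in a compact subset of
$P$ on such intervals. Since
\begin{equation}\label{eq:Edot}
\dot E=\Lambda_p(a,b)E,
\end{equation}
the error $E$, and with it $\hat X$, remains in a compact set as well.
\end{proof}

\subsection{Error bounds for the full system}

The next result is the main property of the lift. It places no restriction on
the observer state at time $t_0$, on the signal, or on the length of the
interval.

\begin{theorem}\label{thm:bound}
There are $\rho_0,C>0$ with the following property. Consider a solution of
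\eqref{eq:plant} and \eqref{eq:lift} such that
$d(e(t),e(t_0))\le\rho\le\rho_0$ on an interval $[t_0,t_1]$. Then on this
interval
\begin{equation}\label{eq:bound1}
d_G(E(t),E(t_0))\le9C\rho .
\end{equation}
If also $|p(t_0)|\le r/2$, then $|p(t)|\le r$ and
\begin{equation}\label{eq:bound2}
d_G(E(t),E(t_0))\le C\,d(e(t),e(t_0)).
\end{equation}
\end{theorem}

\begin{proof}
We construct two quantities that change only through the leakage, and then
bound the total leakage.

For $D$ near $I$ and $|p|\le2r$, the element $\exp(-p)D$ lies in $U$. Let
$\beta(D,p)$ and $\eta(D,p)$ be its second and third coordinates in
\eqref{eq:chart}. Write $D=\exp(\zeta)\exp(x)$ with $\zeta\in\h$ and
$x\in\fk\oplus\fp$ small. Then $\pi(D)=y_0\cdot\exp(x)$, so $|x|$ is at most a
constant times $d(\pi(D),y_0)$. When $x=0$ we have $\beta=p$ and $\eta=\zeta$
for all $p$. The smooth functions $\beta-p$, $\partial_p\beta[p]-p$,
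$\partial_p\eta[p]$ and $\eta-\zeta$ therefore vanish at $x=0$. Here
$\partial_p\beta[p]$ is the derivative with respect to $p$ in the direction
$p$. By compactness there are $\varepsilon,C>0$ such that
\begin{equation}\label{eq:four}
|\beta-p|,\quad |\partial_p\beta[p]-p|,\quad |\partial_p\eta[p]|,\quad
d_G(D,\exp\eta)\ \le\ C\,d(\pi(D),y_0)
\end{equation}
whenever $d_G(D,I)\le\varepsilon$ and $|p|\le2r$. Choose $\rho_0$ with
$C\rho_0\le r/4$ and $9C\rho_0<\varepsilon$.

Put $D(t)=E(t)E(t_0)^{-1}$. By invariance of the two distances,
\[
d_G(D(t),I)=d_G(E(t),E(t_0)),\qquad d(\pi(D(t)),y_0)=d(e(t),e(t_0))\le\rho .
\]
We work on the largest subinterval $[t_0,t_*]$ on which
$d_G(D,I)\le\varepsilon$. By \eqref{eq:Edot}, the velocity of $(D,p)$ is the
sum of $(\Lambda_p(a,b)D,\,b)$ and $(0,-\lambda p)$. The first summand is
tangent to the curve
\[
s\mapsto\bigl(\exp(p+sb)\exp(sa)\exp(-p)D,\ p+sb\bigr).
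\]
Along this curve the element $\exp(-p)D$ is multiplied from the left by
$\exp(sa)$. Because $\fk$ is a subalgebra, this changes only the coordinate
$\chi$. Consequently
\begin{equation}\label{eq:leak}
\dot\beta=-\lambda\,\partial_p\beta[p],\qquad
\dot\eta=-\lambda\,\partial_p\eta[p],
\end{equation}
with $\beta(t_0)=p(t_0)$ and $\eta(t_0)=0$.

Where $\lambda>0$ we have $|p|>r$, and \eqref{eq:four} gives
\[
\langle\beta,\partial_p\beta[p]\rangle
\ge|p|^2-\tfrac12r|p|-\tfrac1{16}r^2\ge\tfrac14r^2 .
\]
Hence $\frac{d}{dt}|\beta|^2\le-\frac12r^2\lambda$ throughout. Since
$|\beta(t_0)|<2r$, it follows that
\[
\int_{t_0}^{t_*}\lambda(p(t))\,dt\le8 .
\]
Now \eqref{eq:four} and \eqref{eq:leak} yield $|\eta|\le8C\rho$, and so
\[
d_G(D,I)\le d_G(D,\exp\eta)+|\eta|\le9C\rho<\varepsilon .
\]
Thus $t_*=t_1$ and \eqref{eq:bound1} holds.

Suppose that $|p(t_0)|\le r/2$. As $|\beta|$ does not increase,
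\eqref{eq:four} gives $|p|\le3r/4$. Then $\lambda=0$ and $\eta=0$ on the whole
interval, and the last estimate in \eqref{eq:four} is \eqref{eq:bound2}.
\end{proof}

Put $\rho_2=\frac12\min(\rho_0,\rho_1)$ and $\delta_0=\rho_2/\gamma$.

\begin{corollary}\label{cor:global}
Consider \eqref{eq:lift} with any initial state and any signal.
\begin{enumerate}
\item If $e(t)\to y_0$, then $E(t)$ converges to a point of $H$.
\item If $d(e(t_0),y_0)\le\rho_2$ and the disturbance after $t_0$ is at most
$\delta\le\delta_0$, then for all $t\ge t_0$
\[
d_G(E(t),E(t_0))\le18\,C\max\{d(e(t_0),y_0),\gamma\delta\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case \eqref{eq:bound1} shows that $E(t)$ satisfies the Cauchy
criterion, and its limit projects to $y_0$. In the second case \eqref{eq:iss}
bounds $d(e(t),y_0)$ by the displayed maximum. Apply \eqref{eq:bound1} with
$\rho$ equal to twice this maximum.
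\end{proof}

In particular, if \eqref{eq:projected} converges almost globally under exact
measurements, so does its lift. We can now answer the question of the paper.

\begin{theorem}\label{thm:main}
Let $M$ carry an invariant Riemannian metric. The least order of an observer
\eqref{eq:observer} that is drift-free at some exact configuration is
\[
\dim G+\nu=\dim G+\dim M-\kappa .
\]
The observer \eqref{eq:lift} has this order. For every $X_0\in G$ it is
bounded and drift-free at the configuration $q_0$ given by $\hat X=X=X_0$ and
$p=0$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:recover}. Apply a $\delta$-signal with
$\delta\le\delta_0$ to \eqref{eq:lift}, starting from $q_0$. By \eqref{eq:iss}
and Theorem~\ref{thm:bound},
\begin{equation}\label{eq:tube}
d(e,y_0)\le\gamma\delta,\qquad d_G(E,I)\le C\,d(e,y_0),\qquad |p|\le r
\end{equation}
at all times. The observer is therefore confined. If the disturbance vanishes
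after a finite time, then $e\to y_0$ by \eqref{eq:iss}, and $E\to I$ by
\eqref{eq:tube}. So the observer recovers.

Let $Q$ be the closure of $\mathcal R_{\delta_0}(q_0)$. It satisfies
Definition~\ref{def:region}(a), by Proposition~\ref{prop:projects} and the
continuity argument in the proof of Theorem~\ref{thm:wander}. The inequalities
\eqref{eq:tube} with $\delta=\delta_0$ hold on $Q$, so its slices are compact.
For a configuration in $Q$ and a point $w$ with $d(w,\pi(X))<\delta_0$, we
have $d(\hat y,w)\le\rho_2+\delta_0\le\rho_1$. Condition (b) follows from
\eqref{eq:iss}, applied with $\delta=0$ to a plant at rest with output $w$.
\end{proof}

\begin{corollary}\label{cor:complement}
Under the same assumption, a drift-free observer with state space $G$ exists
if and only if $\g=\h\oplus\fk$ for some subalgebra $\fk$.
\end{corollary}

For example, the condition holds for $SE(3)$ acting on $\R^3$, where $\fk$ can
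be taken to be the translations. It also holds for $SL(n,\R)$ with stabiliser
$SO(n)$, where $\fk$ can be taken to be the upper triangular matrices of trace
zero.

\begin{remark}
Errors in the measured input cause a drift of their own. Let $d_G$ be
bi-invariant, let \eqref{eq:lift} receive $u+\tilde u$ in place of $u$, and
suppose that $d(e,y_0)\le\rho$ at all times, with $\rho>0$ sufficiently small.
Then
\[
d_G(E(t),E(0))\le C'\Bigl(\rho+\int_0^t|\tilde u|\,ds\Bigr)
\]
for a constant $C'$. To see this, split $[0,t]$ into at most
$1+\rho^{-1}\int_0^t|\tilde u|$ intervals on which $\int|\tilde u|\le\rho$. On
each of them, a plant driven by $u+\tilde u$ and started at the true state
stays within distance $\rho$ of $X$. Theorem~\ref{thm:bound}, applied to this
plant, shows that $E$ changes by $O(\rho)$ on the interval. Thus only the
input error contributes a term that grows with time.
\end{remark}

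%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Attitude estimation from one direction}\label{sec:example}

We return to Example~\ref{ex:coning} and write out the minimal observer. We
then determine how the number of additional states grows with the dimension.

\subsection{Three dimensions}

The algebra $\so(3)$ has no subalgebra of dimension two, so $\kappa=1$ and
$\nu=1$. By Theorem~\ref{thm:recover}, no convergent observer with three
states recovers from all small transient disturbances. This applies in
particular to every smooth modification of the gain or the innovation in
\eqref{eq:cf} that preserves convergence. If the observer is time-invariant
and bounded, Theorem~\ref{thm:wander} shows that arbitrarily small
disturbances can bring the heading error arbitrarily close to any value.

Take $\fk=\R(\be_1)_\times$ and $\fp=\R(\be_2)_\times$, and regard $a$, $b$
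and $p$ as scalars. The coordinates \eqref{eq:chart} are Euler angles, and
\[
\Lambda_p(a,b)=(a\cos p\;\be_1+b\,\be_2-a\sin p\;\be_3)_\times .
\]
Any $r<\pi/4$ is admissible. With $f(\hat y,y)=\frac k2|\hat y-y|^2$ and
$\omega=k(\hat Ry)\times\be_3$, equation \eqref{eq:ab} reads
$a\cos p=\omega_1$ and $b=\omega_2$. The observer \eqref{eq:lift} becomes
\begin{equation}\label{eq:fourstate}
\begin{split}
\dot{\hat R}&=\hat R\Omega_\times+(\omega-\omega_1\tan p\;\be_3)_\times\hat R,\\
\dot p&=\omega_2-\lambda(p)\,p .
\end{split}
\end{equation}
It differs from the complementary filter by one scalar state and one term
about the vertical, and it produces exactly the same tilt estimate.

While $|p|\le r$, direct differentiation shows that the vector
$x=\hat R^\top R_2(p)\be_1$ satisfies $\dot x=-\Omega\times x$. The filter
therefore carries a second direction that is propagated by the gyroscopes
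alone. It combines this direction with $\hat y$ as in the TRIAD method
\cite{SO}.

Suppose that $\hat R(0)=R(0)$, that $p(0)=0$, and that the disturbance is at
most $\delta<r$. The equation $\dot e=k(I-ee^\top)w$ preserves the inequality
$\be_3^\top e\ge\cos\delta$. While $|p|\le r$ we have $x=R^\top\be_1$, so
$E=R_2(p)R_1(\chi)$ with $\chi$ continuous and $\chi(0)=0$. Then
$\cos p\cos\chi=\be_3^\top e\ge\cos\delta$, and hence $|p|,|\chi|\le\delta$.
The leakage never acts, and the rotation angle of $E$ is at most $2\delta$ for
all time and all inputs.

\subsection{Arbitrary dimension}

Let $\nu(n)$ be the number \eqref{eq:nu} for $SO(n)$ acting on $S^{n-1}$.
Storing an open-loop copy of the plant next to the projected observer, which
corresponds to $\fk=0$, takes $n-1$ additional states. The minimal number is
much smaller.

\begin{theorem}\label{thm:spheres}
For $n\ge2$,
\[
\sqrt n-19\ \le\ \nu(n)\ \le\ \sqrt n+3n^{1/4}.
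\]
Moreover, $\nu(n)=0$ if and only if $n=2$ or $n=4$.
\end{theorem}

Let a Lie algebra $\fk$ act by skew-symmetric maps on a Euclidean space $V$,
and write $\fk_v$ for the stabiliser of $v\in V$. We call the action
\textbf{generically free} if $\fk_v=0$ for some $v$, and we then call
$\dim V-\dim\fk$ its \textbf{defect}. Such an action is faithful, so $\fk$ is
a compact Lie algebra. Conjugating $v$ into the direction of $y_0$ shows that
$\nu(n)+1$ is the least defect of a generically free action on $\R^n$.

The following lemma is a case of the known inequality for the homogeneity rank
\cite{Puettmann,GP}. We include the short proof.

\begin{lemma}\label{lem:rank}
Consider a generically free action with defect $c$. Let $v\in V$, and let
$V_0\subset(\fk v)^\perp$ be a subspace annihilated by $\fk_v$. Then
$c\ge\dim V_0+\rank\fk_v$. In particular, $c\ge\rank\fk$.
\end{lemma}

\begin{proof}
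Write $(\fk v)^\perp=V_0\oplus V_1$ as an orthogonal sum; this space contains
$v$. The vectors with zero stabiliser form a nonempty Zariski open set, which
is dense and invariant. The map $(\xi,x)\mapsto\exp(\xi)x$ from
$\fk\times(\fk v)^\perp$ to $V$ is a submersion at $(0,v)$. Hence some
$x\in(\fk v)^\perp$ has zero stabiliser. Its component in $V_1$ has zero
stabiliser in $\fk_v$. So $\fk_v$ acts generically freely on $V_1$, and
counting dimensions shows that the defect is $c-\dim V_0$.

It remains to prove $c\ge\rank\fk$, which we do by induction on $\dim V$. The
case $V=0$ is trivial. Otherwise a maximal abelian subalgebra of $\fk$ has an
invariant subspace of dimension one or two. A nonzero $v$ in this subspace has
$\rank\fk_v\ge\rank\fk-1$. With $V_0=\R v$, the induction hypothesis gives
$c-1\ge\rank\fk_v$.
\end{proof}

We also use a standard consequence of Weyl's dimension formula; see
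\cite[Theorem~5.1]{Luebeck}, read in large characteristic. Let $\fs$ be
$\so(m)$ or $\mathfrak{sp}(l)$, of rank $l>11$. Every nontrivial irreducible
complex representation of $\fs$ of dimension at most $l^3$ is the standard one
or a constituent of its tensor square. The corresponding real modules are the
standard module, $\R^m$ or $\mathbb H^l$, and two \textbf{quadratic} modules.
These are the adjoint module and the module of traceless real symmetric,
respectively quaternionic Hermitian, matrices. The quadratic modules are
absolutely irreducible and have dimension at least $2l^2-l-1$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:spheres}:}
If the defect is one, then $\rank\fk\le1$ by Lemma~\ref{lem:rank}. Hence
$n-1=\dim\fk$ is $1$ or $3$. Both cases occur, through multiplication by
imaginary complex numbers on $\R^2$ and by imaginary quaternions on $\R^4$.

For the upper bound, let $\so(j)\oplus\so(j)$ act on real $j\times j$ matrices
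by $Y\mapsto AY-YB$. A diagonal matrix with distinct positive entries has zero
stabiliser, and the defect is $j$. Defects add under direct sums. With
$j=\lfloor\sqrt n\rfloor$, Lagrange's four-square theorem gives
$n=j^2+j_1^2+\dots+j_4^2$, where $\sum j_i^2\le2j$. The resulting action on
$\R^n$ has defect $j+\sum j_i\le j+2\sqrt{2j}\le\sqrt n+3n^{1/4}$.

For the lower bound, we show that a generically free action on $\R^n$ with
defect $c$ has $n\le(c+18)^2$. Recall that $\rank\fk\le c$. A simple algebra
of rank $l$ has dimension at most $l^2+31l$ if it is of type $A$ or
exceptional, and at most $2l^2+l$ if it is of type $B$, $C$ or $D$. If $\fk$
has no ideal of the last three types with rank greater than $c/2$, then
$\dim\fk\le(c+31)c$, and so $n\le c^2+32c$.

Otherwise let $\fs$ be such an ideal, of rank $l$ with $c/2<l\le c$. The
complementary ideal $\fk'$ has rank at most $c-l$. Therefore
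\begin{equation}\label{eq:count}
n\le2l^2+2(c-l)^2+32c=c^2+32c+(2l-c)^2 .
\end{equation}
It suffices to prove $2l-c\le18$, and for this we may assume $l>18$. Then
$n\le4l^2+64l\le l^3$. As an $\fs$-module, $\R^n$ is thus a sum of trivial,
standard and quadratic modules.

If there is no quadratic summand, a zero stabiliser requires at least $m-1$
copies of $\R^m$, or at least $l$ copies of $\mathbb H^l$. Hence
$n\ge4l^2-2l$. If there are two or more quadratic summands, then
$n\ge4l^2-2l-2$. In both cases \eqref{eq:count} gives
\[
2c(2l-c)=2l^2-2(c-l)^2\le32c+2l+2\le36c,
\]
as required.

Suppose finally that there is exactly one quadratic summand $W$. It is an
isotypic component, so $\fk'$ preserves it. By absolute irreducibility $\fk'$
acts on $W$ by skew-symmetric scalars, that is, trivially. Choose $v\in W$ to
be a regular element in the adjoint case, and a real diagonal matrix with
distinct entries otherwise. Let $V_0$ be the orthogonal complement of $\fs v$
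in $W$. It is the Cartan subalgebra through $v$, or the space of traceless
real diagonal matrices, and it is annihilated by $\fk_v=\fs_v\oplus\fk'$. The
pair $(\dim V_0,\rank\fs_v)$ equals $(l,l)$ for the adjoint module, $(m-1,0)$
for real symmetric matrices, and $(l-1,l)$ for quaternionic Hermitian
matrices. In each case Lemma~\ref{lem:rank} gives $c\ge2l-1$.
\hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

For an invariant system with exactly known input and a Riemannian homogeneous
output space, a smooth convergent observer without feedthrough needs exactly
$\dim G+\dim M-\kappa$ states to keep output disturbances from accumulating in
the unobservable subgroup. The number is governed by subalgebras because the
plant motions that such an observer fails to register eventually form one. A
dynamic lift attains the bound and leaves the projected observer unchanged.
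For attitude estimation it adds a single state to the complementary filter.
The lower bounds use arbitrary inputs and smoothness, and they do not cover
hybrid observers or plants that are known to be at rest. We have also not
decided whether confinement alone, without recovery, forces the same order for
time-varying or unbounded observers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
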